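# How Large a Stage Can Be Attributed? Optimal Error Bounds for Accountability Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Accountability attribution estimates, from the log of one training run, how a model would have behaved had a stage of training been skipped. Zhang et al. (2026) bound the error of a linearized estimator for SGD with momentum. We determine the minimax error of this problem for logs that record any number $d\ge2$ of loss derivatives.

Consider convex losses, a stage of size $D$, and a remaining training time $T$ made up of sufficiently many steps. With a Lipschitz $d$-th derivative, the optimal relative error is of order $\min\{1,TD^{d-1}\}$. For odd $d$, bounds on further derivatives do not help. For even $d$, one more Lipschitz derivative gives the optimal rate $\min\{1,TD^d\}^{d/(4d-4)}$, although that derivative is never observed. In particular, the error of linearization grows like $\sqrt T$, and the largest attributable stage has size of order $T^{-1/(2\lfloor d/2\rfloor)}$.

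The bounds are dimension-free and extend, with matching lower bounds, to nonconvex losses and arbitrary learning rate schedules.

## 1 Introduction

A model trained in several stages may owe a given behavior to any of them. Zhang et al. (2026) measure the effect $\tau$ of a stage $S$ by comparing the observed run with a run that omits its updates. They assume an $L$-Lipschitz Hessian and update Jacobians of norm at most $e^{\eta_k\Lambda}$. Their main theorem states

$$
|\tau-\hat\tau|\le \tfrac12\Big(G_1L\sqrt{1+\eta^2}\,(K-\min S)+G_2\Big)D_S^2\,e^{2\eta\Lambda(K-\min S)}. \tag{1}
$$

Here $K$ is the number of steps, $\eta$ bounds the learning rate, and $D_S$ is the path length of the optimizer state during the stage. The constants $G_1,G_2$ bound the first two derivatives of the performance function.

Even when $\Lambda=0$, this bound grows linearly in the number of remaining steps. It leaves open whether that growth is necessary, and how much can be gained from the higher-order approximations that those authors suggest as future work.

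We answer both questions. For plain SGD on convex losses, let $T$ be the sum of the remaining learning rates and $D$ the net displacement of a contiguous stage. The first optimal rates, relative to the largest possible effect and capped at one, are as follows.

| Derivatives logged | $L$-Lipschitz derivative | Optimal relative error |
|---|---|---|
| 2 | second | $LTD$ |
| 2 | third | $(LTD^2)^{1/2}$ |
| 3 | third | $LTD^2$ |
| 4 | fifth | $(LTD^4)^{1/3}$ |
| 5 | fifth | $LTD^4$ |

The fractional exponents do not come from summing one-step errors. A convex function can have a large odd Taylor term only if it also has substantial curvature. That curvature pulls the two runs together, and the total amount of such contraction is limited.

The paper makes three contributions.

- We prove **error bounds of every order** for one explicit estimator, allowing momentum, weight decay, negative curvature and noncontiguous stages (Theorem 4.1).
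- We prove **matching lower bounds** for all estimators that use the same log (Theorem 4.2).
- Under the **original hypotheses** of (1), for fixed $\Lambda>0$, fixed momentum and small $\eta$, we reduce the exponent by a factor of order $\sqrt\eta$ and the linear horizon term by a factor of order $\eta$ (Theorem 4.3).

## 2 Related Work

**Trajectory-based attribution.** Linearization along a run underlies SGD-influence (Hara et al., 2019), DVEmb (Wang et al., 2025) and the AA-Score (Zhang et al., 2026). The last is the closest work. We adopt its estimand, and for $d=2$ our estimator uses the recursion in its proof of (1). Deng et al. (2026) study how learning rate and horizon affect linearization error, and derive a proxy that sums propagated one-step residuals. To our knowledge, the even-order rates and lower bounds below are new, including for $d=2$.

**Higher-order approximations.** Giordano et al. (2019) and Gunn (2026) expand a learned output in the data weights. Gunn obtains efficient sketches by assuming that the coefficients of this expansion decay. We instead expand each batch loss and run the resulting dynamics, which can remain accurate where an expansion of the output diverges (§5). This resembles Taylorized training (Bai et al., 2020), which expands a network at initialization.

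**Stability and nonnegative functions.** Stability on convex losses was established for SGD by Hardt et al. (2016), and for momentum by Lei et al. (2026) under a step size condition of the same order as ours. We use the iterate-averaging form of momentum (Sebbouh et al., 2021) and the classical device of dividing a second-order recurrence by a positive solution. Controlling an odd derivative through nonnegativity goes back to Glaeser (1963); see Ghisi and Gobbino (2013) for other higher-order versions. The lower bounds use the standard argument of two indistinguishable instances.

## 3 Preliminaries

### 3.1 Optimization Dynamics

Let $f_k:\mathbb R^p\to\mathbb R$ be the batch loss at step $k$, including weight decay. The state $\xi_k=(\theta_k,v_k)$ evolves by $\xi_{k+1}=\Psi_k(\xi_k)$, where

$$
v_{k+1}=\mu v_k+\nabla f_k(\theta_k),\qquad \theta_{k+1}=\theta_k-\eta_kv_{k+1},\qquad 0\le k<K,
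$$

with $0\le\mu<1$ and $0<\eta_k\le\eta$. Norms are Euclidean for vectors and operator norms for tensors.

### 3.2 Potential Outcomes

A stage is a nonempty set $S$ of steps. The counterfactual run $\xi_k(0_S)$ starts at $\xi_0$, leaves its state unchanged for $k\in S$, and applies $\Psi_k$ otherwise. For a performance function $\gamma$, the stage effect is

$$
\tau=\gamma(\theta_K)-\gamma(\theta_K(0_S)).
$$

The path length in (1) is $D_S=\sum_{k\in S}\|\xi_{k+1}-\xi_k\|$.

## 4 A Framework for Optimal Stage Attribution

### 4.1 Problem Formalization: Estimation from a Log

The **order-$d$ log** contains the hyperparameters, the observed states, and the derivatives of orders $0,\dots,d$ of each $f_k$ at $\theta_k$. An estimator may use this log, $S$, $\gamma$, and the constants in the assumptions.

Let $k_0<\dots<k_{n-1}$ be the steps after $\min S$ that lie outside $S$, and put $k_n=K$. The net state changes over the skipped blocks are

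$$
J_0=\xi_{k_0}-\xi_{\min S},\qquad J_j=\xi_{k_j}-\xi_{k_{j-1}+1}\quad(1\le j\le n).
$$

Write $J_j=(J_j^\theta,J_j^v)$. Fix $\alpha\ge0$, which will bound negative curvature. A unit displacement under constant curvature $-\alpha$ grows according to

$$
\phi_0=1,\quad\psi_0=0,\qquad \psi_{j+1}=\mu\psi_j+\alpha\phi_j,\qquad \phi_{j+1}=\phi_j+\eta_{k_j}\psi_{j+1}.
$$

Define the effective learning rates, the horizons $T_q$ for integers $q\ge1$, and the **stage size** by

$$
h_j=\sum_{i=j}^{n-1}\frac{\eta_{k_i}\mu^{i-j}\phi_j^2}{\phi_i\phi_{i+1}},\qquad
T_q=\sum_{j<n}h_j\phi_j^q,\qquad
D=\sum_{j=0}^n\frac{\|J_j^\theta\|+\mu h_j\|J_j^v+\psi_jJ_j^\theta/\phi_j\|}{\phi_j}.
$$

We assume $n\ge1$ and $D>0$, since otherwise the counterfactual is a logged state. For a contiguous stage, $D=\|J_0^\theta\|+\mu h_0\|J_0^v\|$ involves only its net state change.

With $T=\sum_{j<n}\eta_{k_j}/(1-\mu)$, Appendix A shows that

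$$
\phi_n\le e^{\alpha T},\qquad T_q\le\phi_n^q\min\{T,1/\alpha\},\qquad D\le\Big(2+\frac{\mu\eta}{1-\mu}\Big)D_S. \tag{2}
$$

For $\alpha=0$ we have $\phi_j=1$ and $(1-\mu)T\le T_q\le T$.

**Assumption A($q$).** Let $L>0$ and put

$$
\sigma=LT_qD^q,\qquad s=\min\{1,\sigma\},\qquad B=\frac{(1-\mu)^2}{2\eta}.
$$

The following hold for each $j<n$.

1. Within distance $4\phi_jD/\sqrt s$ of $\theta_{k_j}$, we have $\nabla^2f_{k_j}\succeq-\alpha I$, and $\nabla^{q+1}f_{k_j}$ is $L$-Lipschitz.
2. Within distance $3\phi_jD$ of $\theta_{k_j}$, we have $\nabla^2f_{k_j}\preceq(B-\alpha)I$.

In addition, $\gamma$ is $G$-Lipschitz within distance $\phi_nD$ of $\theta_K$.

Item 2 is a step size condition. The assumption implies $|\tau|\le G\phi_nD$ (see (7)), and relative error refers to this scale.

### 4.2 Estimating the Effect of a Stage

**Estimator 4.1 (Order-$d$ replay).** Run the counterfactual process with each $f_{k_j}$ replaced by its Taylor polynomial of degree $d$ at $\theta_{k_j}$. Project the final parameter onto the ball of radius $\phi_nD$ about $\theta_K$, and call the result $\hat\theta^{(d)}$. Return

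$$
\hat\tau^{(d)}=\gamma(\theta_K)-\gamma(\hat\theta^{(d)}).
$$

For $d=2$, the projection is inactive under the hypotheses of our theorems. Linearizing $\gamma$ as well gives

$$
\hat\tau^{\rm lin}=\nabla\gamma(\theta_K)^\top(\theta_K-\hat\theta^{(2)}),
$$

which differs from $\hat\tau^{(2)}$ by at most $\frac12G_2\phi_n^2D^2$.

The proof of (1) analyzes $\hat\tau^{\rm lin}$. This equals the AA-Score for a single step. For longer stages the AA-Score is defined as a sum of single-step scores, and that sum can violate (1), as §5 shows. Our comparisons therefore concern $\hat\tau^{\rm lin}$.

### 4.3 Accuracy of the Estimators

Throughout, $C_d$ and $c_d$ are positive constants depending only on $d$.

**Theorem 4.1 (Error Bound of Every Order).** *Let $d\ge2$ and let $S$ be any stage.*

*(a) Under A($q$) with $q=d-1$,*
$$
|\tau-\hat\tau^{(d)}|\le4\,G\phi_nD\,\min\{1,LT_{d-1}D^{d-1}\}.
$$

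*(b) If $d$ is even, then under A($q$) with $q=d$,*
$$
|\tau-\hat\tau^{(d)}|\le C_d\,G\phi_nD\,\min\{1,LT_dD^d\}^{\frac d{4d-4}}.
$$

The proof is in Appendix B. For $d=2$, part (b) and (2) give

$$
|\tau-\hat\tau^{\rm lin}|\le\Big(C_2G_1\sqrt{L\min\{T,1/\alpha\}}+\tfrac12G_2\Big)D^2e^{2\alpha T}.
$$

Thus the estimator behind (1) has square-root horizon dependence once the third derivative is Lipschitz.

**Theorem 4.2 (Matching Lower Bound).** *Take $d,q$ as in case (a) or (b). Fix $p\ge2$, a schedule, $\mu$, $\alpha\ge0$, and $L,G,D>0$. Let $S$ be a contiguous stage of at least two steps, followed by $n\ge1$ steps. Put $N=BT_q/\phi_n^q$.*

- *In case (a), set $\varepsilon=s$ and suppose $N\ge1$.*
- *In case (b), set $\varepsilon=s^{d/(4d-4)}$ and suppose $N\ge\varepsilon^{2-d}$.*

*There are a linear $\gamma$ and two training processes satisfying A($q$), with stage size $D$ and the same order-$d$ log, whose effects differ by at least $2c_dG\phi_nD\varepsilon$. Hence every estimator, randomized or not, has expected error at least $c_dG\phi_nD\varepsilon$ on one of them. If $q$ is even, all the losses are polynomials of degree at most $q+2$.*

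The proof is in Appendix C. The condition on $N$ requires enough remaining steps. For a constant learning rate, $h_j\ge\eta/\phi_n$ for $j<n$, so $N\ge\frac12(1-\mu)^2n\,e^{-(q+1)\alpha T}$.

Case (a) with $d=2$ shows that the square-root rate is impossible with only a Lipschitz Hessian. The polynomial instances show that, for $q=2\lfloor d/2\rfloor$, bounds on derivatives of order above $q+2$ cannot help.

For $\alpha=0$, a fixed small relative error and large $N$, the largest attributable stage therefore has size

$$
D\asymp(LT_q)^{-1/q},\qquad q=2\lfloor d/2\rfloor.
$$

Moving from an even order to the next odd order improves precision but leaves this scale unchanged.

Our last result needs neither the step size condition nor the wider neighborhoods of Assumption A.

**Theorem 4.3 (Bound under the Original Hypotheses).** *Suppose the Hessians are $L$-Lipschitz, $\|\nabla\gamma\|\le G_1$ and $\|\nabla^2\gamma\|\le G_2$. Suppose the Jacobian of $\Psi_k$ has norm at most $e^{\eta_k\Lambda}$, with $\Lambda\ge0$, on the segment between $\xi_k$ and $\xi_k(0_S)$. With $\alpha=2\eta+\sqrt{e^{2\eta\Lambda}-1}$,*

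$$
|\tau-\hat\tau^{\rm lin}|\le\tfrac12\big(G_1L\min\{T,1/\alpha\}+G_2\big)D^2e^{2\alpha T}.
$$

For fixed $\Lambda$ and $\mu$, as $\eta\to0$, we have $T=O(\eta n)$ and $2\alpha T=O(\eta^{3/2}n)$. The corresponding terms in (1) are at least $n$ and $2\eta\Lambda n$. For large $\eta$ or very small $\Lambda$, (1) can be the smaller bound.

### 4.4 Computational Considerations

Order-2 replay needs one Hessian-vector product per retained step. The vector $\hat\theta^{(2)}$ can then be reused for every performance function.

For $S=\{a,\dots,b-1\}$, the difference $\theta_K-\hat\theta^{(2)}$ is the parameter block of $M_{K-1}\cdots M_b(\xi_b-\xi_a)$, where $M_k$ is the observed Jacobian of $\Psi_k$. For a fixed $\gamma$, one backward pass therefore serves all contiguous stages.

Higher orders are expensive, and we do not claim that they are faster than retraining. For those orders, the theorems quantify what a log determines.

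## 5 Examples

**Summing single-step scores.** Take $\mu=0$, $K=2$, $S=\{0,1\}$, a constant learning rate, $f_0=f_1=\theta^2/2$ and $\gamma(\theta)=\theta$. Then $\tau=\theta_2-\theta_0$, whereas the summed score is $(1-\eta)(\theta_1-\theta_0)+(\theta_2-\theta_1)$. Its error is $\eta^2|\theta_0|$, although the right side of (1) vanishes because $L=G_2=0$. Order-2 replay is exact here.

**Expanding the output.** Consider gradient flow on $\theta^4/4$, with the observed run at zero. An initial displacement $D$ becomes $D(1+2TD^2)^{-1/2}$. The power series in $D$ diverges when $D>(2T)^{-1/2}$. Replay of order four is exact in this example, and Theorem 4.1 guarantees the larger scale $T^{-1/4}$ on general smooth convex losses.

## 6 Discussion and Limitations

The lower bounds are worst-case statements about estimators confined to a log. They do not cover methods that evaluate losses away from the observed run. In case (b), our matching lower bound also needs $N\ge\varepsilon^{2-d}$, and we do not determine the rate for shorter runs.

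The upper bounds need a lower bound $-\alpha$ on curvature near the run. When $\alpha T$ is large, the factor $\phi_n$ can make them uninformative, and Theorem 4.2 shows that this factor is unavoidable within the class. We do not treat adaptive optimizers or optimize the constants $C_d$.

## 7 Conclusion

We determined, up to constants depending on the order, how accurately the log of a sufficiently long run reveals the effect of a stage. Taylor replay attains the optimal rate at every order. At even orders, a lower bound on curvature constrains the first unobserved derivative and enlarges the range of attributable stages.

## Impact Statement

These results can help auditors judge whether a training log supports an attribution claim. Where the lower bounds are large, the log alone may not justify assigning credit or blame.

## Appendix A. Derivation of the Normalized Dynamics

In the appendices, $\eta_j$ abbreviates $\eta_{k_j}$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $d$.

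### A.1 Proof of (2)

Put $\tilde\eta_j=\eta_j\phi_j/\phi_{j+1}$, $\mu_0=0$ and $\mu_{j+1}=\mu\phi_j^2/\phi_{j+1}^2$. Since $\phi_j$ is nondecreasing,

$$
h_j=\tilde\eta_j+\mu_{j+1}h_{j+1},\qquad h_n=0,\qquad \mu_j\le\mu,\qquad h_j\le\frac\eta{1-\mu},\qquad\sum_jh_j\le T. \tag{3}
$$

We have $\psi_{i+1}=\alpha\sum_{j\le i}\mu^{i-j}\phi_j\le\alpha\phi_i/(1-\mu)$, which gives $\phi_n\le e^{\alpha T}$. By (3), $T_q\le\phi_n^qT$. Exchanging the sums in $T_q$ also gives

$$
\alpha T_q\le\sum_i\frac{\phi_i^q}{\phi_{i+1}}\eta_i\psi_{i+1}\le\phi_n^{q-1}\sum_i(\phi_{i+1}-\phi_i)\le\phi_n^q.
$$

Finally, $\mu h_j\psi_j\le\phi_j$ by backward induction, because

$$
\mu h_j\psi_j\le h_j\psi_{j+1}=\frac{\phi_j}{\phi_{j+1}}(\phi_{j+1}-\phi_j)+\frac{\phi_j^2}{\phi_{j+1}^2}\,\mu h_{j+1}\psi_{j+1}\le\phi_j.
$$

Thus $D\le\sum_j\big(2\|J_j^\theta\|+\frac{\mu\eta}{1-\mu}\|J_j^v\|\big)$. Since $\sum_j\|J_j\|\le D_S$, (2) follows. ∎

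### A.2 Removing Negative Curvature

Let $(x_j,\nu_j)=\xi_{k_j}(0_S)-\xi_{k_j}$ and $y_j=x_j/(\phi_jD)$. Define

$$
F_j(y)=\frac{f_{k_j}(\theta_{k_j}+\phi_jDy)-f_{k_j}(\theta_{k_j})-\phi_jD\langle\nabla f_{k_j}(\theta_{k_j}),y\rangle}{(\phi_jD)^2}+\frac\alpha2\|y\|^2,\qquad
\omega_j=\frac{\phi_j^q}{T_q}.
$$

Then $F_j(0)=0$, $\nabla F_j(0)=0$ and $\sum_jh_j\omega_j=1$. Items 1 and 2 of A($q$) become:

- On $\|y\|\le4/\sqrt s$, the function $F_j$ is convex and $\nabla^{q+1}F_j$ is $\sigma\omega_j$-Lipschitz.
- On $\|y\|\le3$, we have $\nabla^2F_j\preceq BI$.

Put $g_j=\nabla F_j(y_j)$ and $W_j=(\phi_j\nu_j+\psi_jx_j)/D$. When $J_{j+1}=0$, the updates are $\nu_{j+1}=\mu\nu_j-\alpha x_j+\phi_jDg_j$ and $x_{j+1}=x_j-\eta_j\nu_{j+1}$. Substitution gives

$$
W_{j+1}=\frac{\phi_j\nu_{j+1}+\psi_{j+1}x_j}D=\mu W_j+\phi_j^2g_j,\qquad y_{j+1}=y_j-\frac{\eta_jW_{j+1}}{\phi_j\phi_{j+1}}.
$$

A skipped block subtracts $J_j^\theta/(\phi_jD)$ from $y_j$ and $(\phi_jJ_j^v+\psi_jJ_j^\theta)/D$ from $W_j$. The second vector enters $W_{i+1}$ with coefficient $\mu^{i+1-j}$. Its direct contributions to later increments of $y$ therefore have total norm $\mu h_j/\phi_j^2$ times its own norm.

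Collect all these contributions into inputs $u_j$, and write the remaining part of $W_{j+1}$ as $\phi_j^2V_{j+1}$. We obtain

$$
V_0=0,\quad y_0=u_0,\qquad V_{j+1}=\mu_jV_j+g_j,\qquad y_{j+1}=y_j-\tilde\eta_jV_{j+1}+u_{j+1}. \tag{4}
$$

The definition of $D$ gives $\sum_j\|u_j\|\le1$.

Before projection, the normalized replay $\hat y_j$ solves (4) with the same inputs and with forcing $\nabla P_j(\hat y_j)$. Here $P_j$ is the degree-$d$ Taylor polynomial of $F_j$ at zero.

### A.3 Energy and Stability

**Lemma A.1.** *Consider (4) with arbitrary forcing $g$ and $u_j=0$ for $j\ge1$. Put $z_m=y_0-\sum_{j<m}h_jg_j$. Then $y_m$ is a convex combination of $z_0,\dots,z_m$, and $y_n=z_n$. Moreover,*

$$
\|z_m\|^2+2\sum_{j<m}h_j\langle g_j,y_j\rangle=\|y_0\|^2+[g]_m^2, \tag{5}
$$

*where $[\,\cdot\,]_m$ is a seminorm satisfying*

$$
[g]_m\le\sum_{j<m}h_j\|g_j\|,\qquad [g]_m^2\le\frac1B\sum_{j<m}h_j\|g_j\|^2. \tag{6}
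$$

*Proof.* By (3) and induction, $z_j=y_j-\mu_jh_jV_j$ and $z_{j+1}=y_j-h_jV_{j+1}$. Hence $y_n=z_n$ and

$$
y_{j+1}=(1-\tilde\eta_j/h_j)y_j+(\tilde\eta_j/h_j)z_{j+1}.
$$

The same formulas give

$$
\|z_{j+1}\|^2-\|z_j\|^2=-2h_j\langle g_j,y_j\rangle+h_j^2\big(\|V_{j+1}\|^2-\mu_j^2\|V_j\|^2\big).
$$

Replace $g_j$ by zero for $j\ge m$, so that $z_n=z_m$, and sum over $j<n$. This proves (5) with

$$
[g]_m^2=\sum_{j<n}(h_j^2-\mu_{j+1}^2h_{j+1}^2)\|V_{j+1}\|^2.
$$

The coefficients lie in $[0,2\tilde\eta_j\eta/(1-\mu)]$ and $V$ is linear in $g$, so this defines a seminorm. If only $g_j$ is nonzero, (5) with $y_0=0$ gives $[g]_m=h_j\|g_j\|$. The triangle inequality proves the first bound in (6).

For the second, convexity of the squared norm gives $\|V_{j+1}\|^2\le\mu_j\|V_j\|^2+\|g_j\|^2/(1-\mu)$. Multiply by $h_j$, sum, and use (3):

$$
\sum_{j<n}\tilde\eta_j\|V_{j+1}\|^2\le\frac1{1-\mu}\sum_{j<m}h_j\|g_j\|^2.
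$$

The bound on the coefficients completes the proof. ∎

**Lemma A.2.** *In (4), suppose $g_j=H_jy_j+r_j$ with $0\preceq H_j\preceq BI$ for $j<m$. Put $\Gamma=\sum_j\|u_j\|+\sum_{j<m}h_j\|r_j\|$. Then*

$$
\|y_m\|\le\Gamma,\qquad\sum_{j<m}h_j\langle H_jy_j,y_j\rangle\le\Gamma^2.
$$

*The first inequality also holds if instead $0\preceq H_j\preceq2\alpha I$.*

*Proof.* By (3), the forcing $r_j$ is equivalent to additional inputs of total norm $h_j\|r_j\|$. With the matrices fixed, both $\|y_m\|$ and the square root of the displayed sum are seminorms of the inputs. It therefore suffices to treat $r=0$ and one nonzero input $u_i$.

Apply Lemma A.1 starting at time $i$. Since $\|H_jy_j\|^2\le B\langle H_jy_j,y_j\rangle$, for $i\le l\le m$ we obtain

$$
\|z_l\|^2+\sum_{j<l}h_j\langle H_jy_j,y_j\rangle\le\|u_i\|^2.
$$

Both inequalities follow.

For the last claim, undo the change of variables with $D=1$. The initial state is $(x_i,\nu_i)=(\phi_iu_i,-\psi_iu_i)$. Because $\|H_j-\alpha I\|\le\alpha$,

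$$
\|\nu_{j+1}\|\le\mu\|\nu_j\|+\alpha\|x_j\|,\qquad\|x_{j+1}\|\le\|x_j\|+\eta_j\|\nu_{j+1}\|.
$$

Induction gives $\|\nu_j\|\le\psi_j\|u_i\|$ and $\|x_j\|\le\phi_j\|u_i\|$. ∎

Under A($q$), apply this lemma inductively to the true counterfactual with $H_j=\int_0^1\nabla^2F_j(ty_j)\,dt$. Convexity gives $F_j(y_j)\le\langle\nabla F_j(y_j),y_j\rangle$, so

$$
\max_{j\le n}\|y_j\|\le1,\qquad\sum_{j<n}h_jF_j(y_j)\le1. \tag{7}
$$

Taking $H_j=\nabla^2F_j(0)$ shows that the projection is inactive for $d=2$.

## Appendix B. Error Bounds for Stage Effect Estimation

### B.1 Controlling the First Unobserved Derivative

We use equivalence of norms on univariate polynomials of bounded degree. We also use Markov's inequality: a real polynomial $\pi$ of degree at most $k$ satisfies $\max_{[-\ell,\ell]}|\pi'|\le k^2\ell^{-1}\max_{[-\ell,\ell]}|\pi|$.

**Lemma B.1.** *Let $d\ge2$ be even, $0<\delta\le1$ and $\omega>0$. Suppose $F(0)=0$ and $\nabla F(0)=0$. On the ball of radius $4/\delta$, let $F$ be convex with $\nabla^{d+1}F$ being $\delta^2\omega$-Lipschitz. On the ball of radius $3$, let $\nabla^2F\preceq BI$. Let $P$ be the degree-$d$ Taylor polynomial of $F$ at zero. For $\|y\|\le1$ and $\|\hat y\|\le2$, put*

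$$
w=y-\hat y,\quad r=\nabla F(\hat y)-\nabla P(\hat y),\quad A=F(y)+\omega,\quad E=\langle\nabla F(y)-\nabla F(\hat y),w\rangle.
$$

*Then, for every $M\ge1$,*

$$
|\langle r,w\rangle|\le C\delta\big[(M^{-1}+\|w\|)A+M^{d-1}E\big], \tag{8}
$$

$$
\|r\|\le C\delta\big[\sqrt{B(A+E)}+\omega\big]. \tag{9}
$$

*Proof.* Note that $F\ge0$ on the ball of radius $4/\delta$. Let $Q$ be the homogeneous Taylor term of degree $d+1$. Taylor's theorem gives $\|r-\nabla Q(\hat y)\|\le C\delta^2\omega$. It therefore suffices to prove both bounds with $\nabla Q(\hat y)$ in place of $r$.

*Step 1: the odd term is small relative to $F$.* For $\|z\|\le4$ and $|t|\le1/\delta$, write

$$
F(tz)=\sum_{i=2}^{d+1}a_it^i+O(\delta^2\omega|t|^{d+2}),\qquad a_{d+1}=Q(z).
$$

On $[0,1]$ we have $0\le F(tz)\le F(z)$. Equivalence of norms gives $\sum_i|a_i|\le C(F(z)+\omega)$.

Since $d+1$ is odd, one of $t=\pm1/\delta$ makes $a_{d+1}t^{d+1}$ nonpositive. Nonnegativity of $F$ at that point gives $|a_{d+1}|\delta^{-d-1}\le C(F(z)+\omega)\delta^{-d}$. Hence

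$$
|Q(z)|\le C\delta\,(F(z)+\omega)\qquad(\|z\|\le4). \tag{10}
$$

*Step 2: growth along the line through $y$ and $\hat y$.* Put $\chi(t)=F(y-tw)$ and $\ell=\min\{M,3/\|w\|\}\ge1$, with $\ell=M$ if $w=0$. For $|t|\le\ell$, the point $y-tw$ lies in the ball of radius $4$.

Let $b_0,\dots,b_{d+1}$ be the Taylor coefficients of $\chi$ at zero. On $[0,1]$, the function $\chi''$ is nonnegative and has integral $E$. It differs from $\sum_{i\ge2}i(i-1)b_it^{i-2}$ by at most $\omega\|w\|^{d+2}$. Equivalence of the $L^1$ and coefficient norms gives

$$
\sum_{i=2}^{d+1}|b_i|\le C(E+\omega\|w\|^{d+2}).
$$

The terms of degrees $1$ and $d+1$ cancel in $\chi(t)+\chi(-t)$. Using $\chi\ge0$ and $\ell\|w\|\le3$, we obtain, for $|t|\le\ell$,

$$
\chi(t)\le2F(y)+C(E+\omega\|w\|^{d+2})\ell^d+C\omega(\ell\|w\|)^{d+2}\le C(A+\ell^dE). \tag{11}
$$

*Step 3: proof of (8).* By (10) and (11), the polynomial $t\mapsto Q(y-tw)$ is bounded in absolute value by $C\delta(A+\ell^dE)$ on $[-\ell,\ell]$. Markov's inequality at $t=1$ gives

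$$
|\langle\nabla Q(\hat y),w\rangle|\le C\delta(A/\ell+\ell^{d-1}E).
$$

Now use $\ell\le M$ and $\ell^{-1}\le M^{-1}+\|w\|$.

*Step 4: proof of (9).* Put $A'=F(\hat y)+\omega$ and $\rho=\min\{1,\sqrt{A'/B}\}$. For a unit vector $e$ and $|t|\le\rho$,

$$
F(\hat y+te)\le F(\hat y+te)+F(\hat y-te)\le2F(\hat y)+B\rho^2\le3A'.
$$

Thus (10) and Markov's inequality give

$$
\|\nabla Q(\hat y)\|\le C\delta A'/\rho\le C\delta(\sqrt{BA'}+A').
$$

Since $F(\hat y)\le2B$, we have $A'\le\sqrt{2BA'}+\omega$. Finally, (11) with $M=1$ and $t=1$ gives $A'\le C(A+E)$. ∎

### B.2 Proof of Theorem 4.1

Put $w_j=y_j-\hat y_j$. By (7), the projection cannot increase the parameter error, and

$$
|\tau-\hat\tau^{(d)}|\le G\phi_nD\min\{2,\|w_n\|\}. \tag{12}
$$

The sequence $w$ solves (4) with zero inputs. Whenever $\|w_j\|\le1$, we have $\|\hat y_j\|\le2$, and its forcing is

$$
g_j=H_jw_j+r_j,\qquad r_j=\nabla F_j(\hat y_j)-\nabla P_j(\hat y_j).
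$$

Here $H_j$ is the average Hessian of $F_j$ between $y_j$ and $\hat y_j$, so $0\preceq H_j\preceq BI$. The polynomial $P_j$ need not be convex.

**Part (a).** Suppose $\sigma\le1/2$. If $\|w_j\|\le1$ for $j<m$, Taylor's theorem gives $\|r_j\|\le\sigma\omega_j2^d/d!\le2\sigma\omega_j$. Lemma A.2 then gives $\|w_m\|\le2\sigma\le1$. By induction, $\|w_n\|\le2\sigma$. For $\sigma>1/2$, the bound $2$ in (12) suffices.

**Part (b).** By (12), we may assume that $\delta=\sqrt\sigma$ is below a small constant depending on $d$.

Suppose $\|w_j\|\le1$ for $j<m_0$. Let $z_m$ be the sequence of Lemma A.1 associated with $w$, and put $Z=\max_{m\le m_0}\|z_m\|$. Then $\|w_j\|\le Z$ for $j\le m_0$.

Apply Lemma B.1 at each $j<m_0$, with

$$
A_j=F_j(y_j)+\omega_j,\qquad E_j=\langle H_jw_j,w_j\rangle.
$$

By (7), $\sum_jh_jA_j\le2$. Fix $m\le m_0$ and put $\Sigma=\sum_{j<m}h_jE_j$.

The second bound in (6) gives $[Hw]_m^2\le\Sigma$. Split $r_j$ into two vectors whose norms are bounded by the two terms of (9). Apply the second bound in (6) to the first part, and the first bound to the second part. This gives $[r]_m\le C\delta(\sqrt{2+\Sigma}+1)$, and so

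$$
[g]_m^2\le\tfrac32[Hw]_m^2+3[r]_m^2\le\tfrac32\Sigma+C\delta^2(1+\Sigma).
$$

By (5), $\|z_m\|^2=-2\Sigma-2\sum_{j<m}h_j\langle r_j,w_j\rangle+[g]_m^2$. Using (8), for a constant $C_*$ depending only on $d$,

$$
\|z_m\|^2\le-\big(\tfrac12-C_*\delta M^{d-1}\big)\Sigma+C_*\delta\,(M^{-1}+Z+\delta).
$$

Choose $M=(2C_*\delta)^{-1/(d-1)}$, which is at least one for small $\delta$. The coefficient of $\Sigma$ vanishes. Maximizing over $m$ and using $\delta^2\le\delta^{d/(d-1)}$ gives

$$
Z^2\le C\big(\delta^{d/(d-1)}+\delta Z\big),\qquad\text{hence}\qquad Z\le C\delta^{d/(2d-2)}=C\sigma^{d/(4d-4)}.
$$

For small $\delta$ this is at most one, which closes the induction on $m_0$. The case $m_0=n$ and (12) prove the theorem. ∎

### B.3 Proof of Theorem 4.3

Let $e$ be a unit eigenvector, with eigenvalue $a$, of a Hessian on the segment between the runs. Applying the Jacobian at the retained step $j$ to $(e,0)$ gives

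$$
(1-\eta_ja)^2+a^2\le e^{2\eta\Lambda}.
$$

Hence $a^2-2\eta|a|\le e^{2\eta\Lambda}-1$, so $|a|\le\alpha$. Therefore $0\preceq\nabla^2F_j\preceq2\alpha I$ between $0$ and $y_j$. The last claim of Lemma A.2 gives $\|y_j\|\le1$ and $\|\hat y_j\|\le1$.

The difference $w=y-\hat y$ has zero inputs and forcing $\nabla^2F_j(0)w_j+r_j$, where now

$$
r_j=\nabla F_j(y_j)-\nabla^2F_j(0)y_j,\qquad\|r_j\|\le L\phi_jD/2.
$$

The same lemma gives $\|w_n\|\le LT_1D/2$. Expanding $\gamma$ at $\theta_K$ yields

$$
|\tau-\hat\tau^{\rm lin}|\le\tfrac12G_1L\phi_nT_1D^2+\tfrac12G_2\phi_n^2D^2.
$$

Now apply (2). ∎

## Appendix C. Proof of the Lower Bound

### C.1 Reduction to Normalized Losses

Start at $\theta_0=(D,0,\dots,0)$ and $v_0=0$. Set all losses before $k_0$ to zero, except at the last two steps of the stage. At those steps use linear losses with gradients $\theta_0/\eta'$ and $-\mu\theta_0/\eta'$, where $\eta'$ is the learning rate of the first of the two.

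Then $\xi_{k_0}=0$ and $J_0=(-\theta_0,0)$, so the stage size is $D$. At the retained steps use

$$
f_{k_j}(\theta)=-\frac\alpha2\|\theta\|^2+(\phi_jD)^2\,\omega_j\,U_j\Big(\frac\theta{\phi_jD}\Big),
$$

where $U_j(0)=0$ and $\nabla U_j(0)=0$. The observed run stays at zero, and $F_j=\omega_jU_j$.

Since $\omega_j\le B/N$, items 1 and 2 of A($q$) hold provided that

$$
U_j\text{ is convex},\qquad\nabla^{q+1}U_j\text{ is }s\text{-Lipschitz},\qquad\nabla^2U_j\preceq NI\text{ on }\|y\|\le3. \tag{13}
$$

Our functions depend only on the first two coordinates, so we write $y=(a,b)$. By Lemma A.1,

$$
y_m=(1,0)-\sum_{j<m}\lambda_{mj}\nabla U_j(y_j),\qquad \lambda_{mj}\ge0,\qquad\sum_j\lambda_{mj}\le1, \tag{14}
$$

with equality in the last sum for $m=n$. Below, $c>0$ is a sufficiently small constant depending only on $d$.

### C.2 Case (a)

Compare $U_j=0$ with $U_j=cs|a|^{d+1}$. Both satisfy (13), and their derivatives at zero agree through order $d$. For odd $d$, both are polynomials.

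In the first process, $a_n=1$. In the second, (14) and induction give $a_j\in[1/2,1]$. Applying (14) once more gives $a_n\le1-cs(d+1)2^{-d}$. Taking $\gamma$ to be $G$ times the first coordinate proves the claimed separation.

### C.3 Case (b)

Put

$$
R=\frac{\sqrt s}\varepsilon=s^{(d-2)/(4d-4)}\le1,\qquad\kappa=\frac1{d(d+1)2^d}.
$$

Note that $R^{-d}=\varepsilon^{2-d}$. For $|t|\le1$, let $\rho^2=(a-t)^2+b^2/R^2$ and define

$$
U_t^\pm(a,b)=c\Big[\rho^d-t^d+dt^{d-1}a+\|y\|^2+s\|y\|^{d+2}\mp\kappa\varepsilon a^db\Big].
$$

These polynomials vanish at zero together with their gradients. They differ only in degree $d+1$. We will use the steep term $\rho^d$ to ensure convexity, and keep its flat point next to the counterfactual iterate.

**Convexity.** In a direction $(e_1,e_2)$, the second derivative of the bracket without its last term is at least

$$
\mathcal Q=\rho^{d-2}\big(e_1^2+e_2^2/R^2\big)+e_1^2+e_2^2+s\|y\|^de_1^2.
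$$

The second derivative of $\varepsilon a^db$ is

$$
d(d-1)\,\varepsilon a^{d-2}b\,e_1^2+2d\,\varepsilon a^{d-1}e_1e_2.
$$

By the choice of $\kappa$, it suffices to bound each of $\varepsilon|a^{d-1}e_1e_2|$ and $\varepsilon|a^{d-2}b|e_1^2$ by $2^d\mathcal Q$.

For the first, the case $|a|\le2$ is immediate. If $|a|>2$, then $|a|\le2\rho$. Since $\varepsilon=\sqrt s/R$,

$$
\varepsilon|a^{d-1}e_1e_2|\le s|a|^de_1^2+|a|^{d-2}e_2^2/R^2\le2^d\mathcal Q.
$$

For the second, if $d=2$ then $\varepsilon|b|=\sqrt s|b|\le1+s\|y\|^2$. If $d\ge4$, use $\varepsilon|b|\le\sqrt s\rho$ and $|a|\le1+\rho$ to get

$$
\varepsilon|a^{d-2}b|\le s|a|^d+|a|^{d-4}\rho^2\le s\|y\|^d+2^d(1+\rho^{d-2}).
$$

Thus $U_t^\pm$ is convex on the whole plane.

**The other conditions.** Only $cs\|y\|^{d+2}$ contributes to the derivative of order $d+2$, whose norm is at most $Ccs\le s$. On $\|y\|\le3$ we have $\rho\le7/R$, so the Hessian has norm at most $CcR^{-d}\le\varepsilon^{2-d}\le N$. This proves (13).

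**The two processes.** Define the first process recursively by $U_j=U^+_{t_j}$, where $t_j=a_j$ is the first coordinate of its counterfactual iterate. Lemma A.2, applied to the preceding steps, gives $\|y_j\|\le1$. Hence $|t_j|\le1$, and the recursion defines a fixed sequence of admissible losses.

The second process uses $U^-_{t_j}$ with the same numbers $t_j$. It has the same order-$d$ log. By reflection in $b$, its counterfactual iterates are $(a_j,-b_j)$.

**Separation.** At $y_j$ we have $a_j=t_j$, so $\partial_a\rho^d=0$. Therefore $|\partial_aU_j(y_j)|\le Cc\le1/2$, and (14) gives $a_j\in[1/2,1]$. Also,

$$
\partial_bU_j(y_j)=c\Big[dR^{-d}b_j^{d-1}+2b_j+(d+2)s\|y_j\|^db_j-\kappa\varepsilon a_j^d\Big].
$$

Suppose $|b_j|\le2c\kappa\varepsilon\le\varepsilon$. Since $R^{-d}\varepsilon^{d-2}=1$, the first three terms in the bracket have total absolute value at most $(2d+4)|b_j|\le2^{-d-1}\kappa\varepsilon$. Consequently,

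$$
2^{-d-1}c\kappa\varepsilon\le-\partial_bU_j(y_j)\le2c\kappa\varepsilon.
$$

By (14) and induction, the supposition holds for every $j$, and $b_n\ge2^{-d-1}c\kappa\varepsilon$. Take $\gamma$ to be $G$ times the second coordinate. The two effects then differ by at least $2^{-d}c\kappa\,G\phi_nD\varepsilon$.

In both cases, an estimator has the same output distribution on the two processes. By the triangle inequality, its two expected errors sum to at least the difference between the effects. This proves Theorem 4.2. ∎
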